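\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{The Three-File Corner of Secure Coded Caching\\ for Any Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fang, Liu, and Kang solved secure coded caching for three users and found
one new corner, at $(M,R)=(3/2,2)$ for three files. We show that this point
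begins an infinite family. For three files and any $K\ge3$ users, an
explicit linear code attains $(K-3/2,(K-1)/(K-2))$. For $K\ge4$, it uses one
sixth of a file less memory than the best known schemes, and no code can
save more than a further half file at this rate. For four users and three
files, we determine the entire tradeoff of linear codes and prove it optimal
among all codes, except possibly for $5/3<M<5/2$. In particular, the new
point $(5/2,3/2)$ is optimal without restriction. For every $K$, we
determine the three-file tradeoff for $M\ge2K/3-1$ among linear codes in
which each cache is independent of the broadcast for each nonconstant
demand. In this class the new point is a corner, and the corresponding
four-file segment has none.
\end{abstract}

\section{Introduction}

In secure coded caching, a server holding $N$ files fills $K$ caches and
later answers all requests with one broadcast. Each user must decode its own
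file and learn nothing about the rest. Fang, Liu, and Kang \cite{three}
determined the optimal tradeoff between cache size $M$ and delivery rate $R$
for $K=3$. Memory sharing between earlier schemes turned out to be optimal
except for three files, where a code over $\mathbb F_3$ attains an extra
corner. We ask whether this exception is peculiar to three users. It is not:
three files admit an improvement for every number of users.

\subsection{Related Work}

Coded caching originates with Maddah-Ali and Niesen \cite{man}.
Ravindrakumar et al.\ \cite{rpkp} made it secure by caching secret shares
and masking each multicast message with a key. Fang et al.\ \cite{ends}
reused the sharing randomness and determined both endpoints of the tradeoff,
including the unit-rate point $((N-1)(K-1),1)$. By sharing only $N-1$ file
differences, they later attained the points \cite[Th.~1]{joint}
\begin{equation}\label{eq:P}
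P_t=\left(1+\frac{(N-1)t}{K-t},\ \frac K{t+1}\right),\qquad 0\le t\le K-1,
\end{equation}
even with demand privacy. For $N\ge3$ and $K\ge4$, the best tradeoff we know
of is memory sharing among the $P_t$ and the unit-rate point, and the optimum
was known only at the endpoints.

We borrow several tools. Our entropy bounds use symmetrization \cite{tian}
and successive decoding \cite{yma}. The high-memory bound is a $K$-user form
of the one in \cite{three}, and an analogue under demand privacy appears in
\cite{joint}. The use of subspace intersections as common information
follows Hammer et al.\ \cite{hammer}. Lemma~\ref{lem:pk} is a rank bound for
regenerating codes due to Prakash and Krishnan \cite{pk}; see also Duursma
\cite{duursma}. Exterior algebra has been used to construct such codes
\cite{em,dlw}.

\subsection{Results}

For all $N,K\ge3$, we construct linear codes attaining
\begin{equation}\label{eq:Q}
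Q_s=\left(1+\frac{(N-1)s-1}{K-s},\ \frac{K-1}s\right),\qquad 1\le s\le K-1.
\end{equation}
The last point, $Q_{K-1}$, is the unit-rate point of \cite{ends}. For $N=3$,
the preceding one is
\[
Q_{K-2}=\left(K-\frac32,\ \frac{K-1}{K-2}\right).
\]
At $K=3$ this is the corner of \cite{three}. Memory sharing between
$P_{K-3}$ and $P_{K-2}$ needs memory $K-4/3$ at the same rate, and we prove
that every code needs at least $K-2$.

For $N=3$ and $K=4$, the boundary for linear codes joins
\begin{equation}\label{eq:corners}
(1,4),\quad(5/3,2),\quad(5/2,3/2),\quad(3,4/3),\quad(6,1).
\end{equation}
All its segments except the second are optimal among arbitrary codes.

For $N=3$ and general $K$, we prove that the three segments through
$P_{K-3},Q_{K-2},P_{K-2},Q_{K-1}$ are optimal among linear codes whose caches
are independent of their broadcasts. For $K\ge5$, we have not removed this
assumption from the first two segments.

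\subsection{Proof Ideas}

We start from a keyed secret-sharing scheme and look for shifts of the
server's randomness that change no file and no broadcast. A user needs its
cache only modulo these shifts. One family of shifts recovers the points
$P_t$. A new choice of key and share spaces creates a second family, which
saves a further $1/(K-s)$ of a file. It requires dividing the broadcast
coefficients by a scalar that vanishes exactly for constant demands. Those
demands are served by sending the file.

For the general converse, we study the server states that a cache cannot
distinguish from zero. These subspaces behave like the nodes of a
regenerating code, and a demand in which one user deviates from the others
repairs part of that user's node. Repairs for different files overlap. The
overlap enters the bound with coefficient $4-N$, which separates three files
from four.

Section~\ref{sec:model} states the theorems. Sections~\ref{sec:basic}
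and~\ref{sec:four} prove the four-user bounds, and Section~\ref{sec:code}
gives the code. Sections~\ref{sec:general} and~\ref{sec:high} contain the
converses for general $K$.

\section{Model and Exact Boundaries}\label{sec:model}

We use the model of \cite{three} with $N,K\ge3$. The files $W_1,\dots,W_N$
are independent and uniform, each of entropy $F$. The cache $Z_k$, and the
broadcast $X_{\bm d}$ for each public demand $\bm d\in[N]^K$, are functions
of the files and of independent server randomness. For all $k$ and $\bm d$,
\[
H(W_{d_k}\mid Z_k,X_{\bm d})=0,\qquad
I(W_{[N]\setminus\{d_k\}};Z_k,X_{\bm d})=0.
\]
A pair $(M,R)$ is achievable if, for each $\epsilon>0$, some code has caches
of at most $(M+\epsilon)F$ bits and broadcasts of at most $(R+\epsilon)F$
bits. Let $R^\star_{N,K}(M)$ be the least achievable rate. A demand is
constant if all its entries agree.

A code is \emph{linear} if the files and the randomness are uniform vectors
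over a finite field and every cache and broadcast is a linear function of
them. It has \emph{independent shares} if
\[
I(Z_k;X_{\bm d})=0\qquad\text{for every $k$ and every nonconstant $\bm d$}.
\]
The keyed scheme of \cite{rpkp}, the $\mathbb F_3$ code of \cite{three}, and
the codes constructed below have this property. Write $R^{\rm lin}_{N,K}$
for the optimum over linear codes and $R^{\rm ind}_{N,K}$ for the optimum
over linear codes with independent shares. Thus
$R^\star\le R^{\rm lin}\le R^{\rm ind}$.

\begin{theorem}[New Achievable Points]\label{thm:code}
Each point $Q_s$ in \eqref{eq:Q} is attained by a linear code with
independent shares over every prime field with more than $K^N$ elements. For
$N=3$, the least memory at which arbitrary codes achieve rate $(K-1)/(K-2)$
lies between $K-2$ and $K-3/2$.
\end{theorem}

\begin{theorem}[Four Users and Three Files]\label{thm:four}
For $M\ge1$,
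\[
R^{\rm lin}_{3,4}(M)=
\max\left\{7-3M,\ 3-\frac{3M}5,\ \frac{7-M}3,\ \frac{15-M}9,\ 1\right\}.
\]
Moreover, $R^\star_{3,4}(M)=R^{\rm lin}_{3,4}(M)$ for $1\le M\le5/3$ and for
$M\ge5/2$. In between, the two differ by at most $4/25$.
\end{theorem}

\begin{theorem}[Any Number of Users, Independent Shares]\label{thm:general}
For $K\ge3$ and $M\ge2K/3-1$,
\[
R^{\rm ind}_{3,K}(M)=1+\max\left\{
\frac{8K-12-6M}{(K-2)(2K-3)},\
\frac{3K-4-2M}{(K-1)(K-2)},\
\frac{2K-2-M}{(K-1)^2},\ 0\right\}.
\]
For $K\ge3$ and $K-2\le M\le3K/2-2$,
\[
R^{\rm ind}_{4,K}(M)=1+\frac{4K-6-2M}{(K-1)(K-2)}.
\]
\end{theorem}

At $K=3$, the first formula is the three-file boundary of \cite{three}.

\section{Independence and Residual Bounds}\label{sec:basic}

We prove each converse for a finite code, measure entropy in file units, and
put $r=R-1$. Letting $\epsilon\downarrow0$ gives the bound for achievable
pairs. Running independent copies of a code under all relabelings of files
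and users makes it symmetric, with the same budget \cite{tian,three}. A
linear code becomes a direct sum of its relabelings. We use symmetric codes
in Section~\ref{sec:four}.

The next lemma restates facts from \cite[Sec.~III]{three} for $K$ users.

\begin{lemma}[Library Independence]\label{lem:ind}
For every $k$ and $\bm d$, the tuple $W_{[N]\setminus\{d_k\}}$ is independent
of $(W_{d_k},Z_k,X_{\bm d})$. Each cache is independent of the library. If
$\bm d$ is nonconstant, so is $X_{\bm d}$, and
\begin{equation}\label{eq:overlap}
I(Z_k;X_{\bm d}\mid W_{d_k})\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from security because $(Z_k,X_{\bm d})$ determines
$W_{d_k}$. Hence $I(W_{[N]};Z_k)=I(W_{d_k};Z_k)$ and
$I(W_{[N]};X_{\bm d})=I(W_{d_k};X_{\bm d})$. The former vanishes by security
when user $k$ requests another file. The latter vanishes by security for a
user with a different request. Finally,
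$H(X_{\bm d}\mid Z_k,W_{d_k})=H(X_{\bm d}\mid Z_k)-1\le H(X_{\bm d}\mid W_{d_k})-1$.
\end{proof}

In particular, $R\ge1$. For $N=3$, write $V=(W_2,W_3)$, and let $\sH$ and
$\sI$ denote entropy and mutual information conditioned on $W_1$. If $\bm d$
is nonconstant and $d_k=1$, then
\begin{equation}\label{eq:passive}
\sH(V\mid Z_k,X_{\bm d})=2,\qquad
\sH(X_{\bm d}\mid Z_k)\le r,\qquad
\sH(Z_k\mid X_{\bm d})\le H(Z_k)-1.
\end{equation}

\section{Four-User Converse Bounds}\label{sec:four}

Fix a symmetric code with $N=3$ and $K=4$, and write
\[
A=X_{1112},\qquad B=X_{1113},\qquad C=X_{1123},\qquad z=H(Z_1),\qquad x=H(A).
\]
Define
\[
r_1=\sH(A\mid Z_1),\qquad r_4=H(A\mid Z_4,W_2),\qquad
w=\sI(W_3;Z_3,Z_4,A\mid W_2).
\]
By \eqref{eq:overlap}, $r_1\le x-1\le r$.

\subsection{Optimality of the New Point}

\begin{lemma}[Cache-Pair Information]\label{lem:pair}
Let $\delta=\sI(Z_4;A\mid Z_3)$. Then $\delta\ge r_1-r_4$, and
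\begin{align}
\sH(Z_1\mid Z_2)&\ge1+w+\delta,\label{eq:pair}\\
\sH(Z_k\mid A,C)&\le z-3+w+r,\qquad k=1,2.\label{eq:left}
\end{align}
\end{lemma}

\begin{proof}
The tuple $(Z_3,Z_4,A)$ determines $W_1$ and $W_2$, and
$H(Z_3,Z_4,W_1)=H(Z_3,Z_4,W_2)$ by symmetry. Therefore
\[
\sH(A\mid Z_3,Z_4)=H(A\mid Z_3,Z_4,W_2)\le r_4,
\]
which gives $\delta\ge r_1-r_4$. Next, by \eqref{eq:passive},
\[
\sH(Z_4\mid Z_3)-\delta=\sH(Z_4\mid Z_3,A)\ge\sI(V;Z_4\mid Z_3,A)=1+w.
\]
Symmetry gives \eqref{eq:pair}. Decoding $C$ at user 3 and then at user 4
gives
\[
\sH(C\mid A)\ge\sH(W_2\mid Z_3,A)+\sH(W_3\mid Z_3,Z_4,A,W_2)=2-w.
\]
Users 1 and 2 request $W_1$ under both $A$ and $C$. For $k=1,2$, it follows
that
\[
\sI(Z_k;A,C)=\sI(Z_k;A)+\sH(C\mid A)-\sH(C\mid A,Z_k)\ge1+(2-w)-r,
\]
which is \eqref{eq:left}.
\end{proof}

By \eqref{eq:passive} and \eqref{eq:pair},
\[
\sH(Z_1\mid A,C)\ge\sH(Z_1\mid Z_2)-\sH(A,C\mid Z_2)\ge1+w-2r.
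\]
Comparison with \eqref{eq:left} cancels $w$ and leaves $z+3r\ge4$. Thus every
code satisfies
\begin{equation}\label{eq:third}
M+3R\ge7.
\end{equation}
This line passes through $(5/2,3/2)$ and $(3,4/3)$.

\subsection{The Entropy of Three Caches}

\begin{lemma}[Three-Cache Bound]\label{lem:triple}
Every code satisfies $3M+6R\ge16$. Every linear code satisfies $3M+5R\ge15$.
\end{lemma}

\begin{proof}
User 4 recovers $V$ from $(A,C)$. By \eqref{eq:passive} and \eqref{eq:left},
\begin{align*}
\sH(Z_4\mid Z_1,Z_2)&\ge\sH(V\mid Z_1,Z_2,A,C)\\
&\ge\sH(V\mid Z_1,A)-\sH(C\mid Z_1)-\sH(Z_2\mid A,C)\ge5-z-w-2r.
\end{align*}
Adding $z$ and \eqref{eq:pair}, and using symmetry, gives
$\sH(Z_1,Z_2,Z_3)\ge6-2r+\delta$.

For an upper bound, put
\[
y=\sH(A,B),\qquad\iota=\sI(A;B\mid Z_1),\qquad\gamma=\sI(Z_1;Z_2\mid A,B).
\]
For $k\le3$, symmetry gives $\sH(Z_k\mid A,B)=z+2r_1-\iota-y$. Hence
$\sH(Z_1,Z_2,Z_3)\le y+3(z+2r_1-\iota-y)-\gamma$. The two bounds together yield
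\begin{equation}\label{eq:master}
3z+6r_1+2r\ge6+\delta+2y+3\iota+\gamma.
\end{equation}
Since $y\ge x+\sH(W_3\mid Z_4,A)=x+1\ge r_1+2$, we obtain $3z+6r\ge10$. This
is the first claim.

Now let the code be linear. Identify each variable with its row space modulo
that of $W_1$, and measure dimensions in file units. The space $A\cap B$ has
dimension $2x-y$. Its image modulo $Z_k$ has dimension at most $\iota$ for
$k=1,2,3$. Thus
\[
2x-y\le3\iota+\dim(Z_1\cap Z_2\cap Z_3)=3\iota+\dim(Z_1\cap Z_2\cap Z_4),
\]
where the equality uses symmetry. The last intersection has dimension at
most $\gamma$ modulo $A+B$, and it meets $A+B$ in dimension at most
$\sI(Z_4;A,B)$. User 4 recovers $V$ from $(A,B)$, so Lemma~\ref{lem:ind} gives
\[
\sH(A,B\mid Z_4)\ge2+H(A\mid Z_4,W_{[3]})=2+r_4.
\]
Consequently $2x-y\le3\iota+\gamma+(y-2-r_4)$, and so
\[
2y+3\iota+\gamma\ge2x+2+r_4\ge2r_1+4+r_4.
\]
Substitute this and $\delta\ge r_1-r_4$ into \eqref{eq:master} to get
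$3z+3r_1+2r\ge10$. The second claim follows from $r_1\le r$.
\end{proof}

\subsection{The Low-Memory Segment}

\begin{lemma}[Low-Memory Bound]\label{lem:low}
Every code satisfies $3M+R\ge7$.
\end{lemma}

\begin{proof}
Put $a=\sH(Z_1\mid A)\le z-1$ and $q=\sI(W_2;Z_{[4]})$. For $1\le j\le4$, let
\[
g_j=H(Z_{[j-1]},Z_4\mid A,W_1,W_2).
\]
Symmetry, decoding, and the security of user 4 give
\begin{align*}
\sH(Z_2\mid Z_1)&=H(Z_1\mid Z_4,W_2)\ge H(Z_1\mid Z_4,A,W_2)=1+g_2-g_1,\\
\sH(Z_3\mid Z_1,Z_2)&\ge\sH(Z_1,Z_2,Z_4\mid A)-\sH(Z_1,Z_2\mid A)\ge1+g_3-2a.
\end{align*}
Also $\sH(A\mid Z_{[3]})\ge\sH(W_2\mid Z_{[4]})=1-q$. Therefore
\begin{align*}
r\ge\sH(A\mid Z_1)
&=\sH(Z_2,Z_3\mid Z_1)-\sH(Z_2,Z_3\mid Z_1,A)+\sH(A\mid Z_{[3]})\\
&\ge3-q+g_2+g_3-g_1-4a.
\end{align*}
Submodularity for $(Z_3,Z_4)$ and $(Z_1,Z_2,Z_4)$ gives $g_2+g_3\ge g_1+g_4$.
By Lemma~\ref{lem:ind} and file symmetry,
\[
g_4\ge I(W_3;Z_{[4]}\mid A,W_1,W_2)+H(Z_1\mid A,W_{[3]})\ge q+a.
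\]
Hence $r\ge3-3a\ge6-3z$.
\end{proof}

\section{The Construction}\label{sec:code}

Work over $\mathbb F_p$ with $p>K^N$ prime. Put
\[
\mu=(1,\dots,1,1-K),\qquad c_n=K^{n-1},\qquad
\lambda_{\bm d}=\sum_{j=1}^K\mu_jc_{d_j}.
\]
The $\mu_j$ are nonzero and sum to zero. If $\lambda_{\bm d}=0$, then
$\sum_{j<K}c_{d_j}=(K-1)c_{d_K}$ holds over the integers, since both sides
are less than $p$. Uniqueness of base-$K$ expansions then makes $\bm d$
constant. So $\lambda_{\bm d}\ne0$ for every nonconstant demand.

\subsection{Placement Modulo Invisible Shifts}

\begin{definition}[Share System]
A share system with file length $f\ge1$ consists of vector spaces
$\cH,\cS,\cB$, subspaces $\cD_k\subseteq\cH$ of dimension $f$ and
$\cC_k\subseteq\cS$, linear maps $\pi_k:\cH\to\cS$ for $k\in[K]$, and a linear
surjection $\rho:\cS\to\cB$, with the following properties.
\begin{itemize}
\item[(S1)] $\pi_j\cD_k\subseteq\cC_k$ for $j\ne k$, and $\pi_k$ induces an
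isomorphism $\cD_k\to\cS/\cC_k$.
\item[(S2)] The image $\cV$ of $\pi_\mu=\sum_j\mu_j\pi_j$ has dimension at
most $f$.
\item[(S3)] The map $\tau=\rho\pi_j$ does not depend on $j$.
\end{itemize}
\end{definition}

By (S1), $\pi_\mu$ maps $\cD_k$ onto $\cS/\cC_k$. With (S2), this gives
$\cS=\cV\oplus\cC_k$ for every $k$. By (S3), $\rho\pi_\mu=0$, so $\rho$
vanishes on $\cV$.

\begin{lemma}[Code from a Share System]\label{lem:system}
A share system yields a linear code with independent shares that has $f$
symbols per file, at most $\dim\cH$ symbols per broadcast, and
\[
f+(N-1)(\dim\cS-f)-\dim\cB
\]
symbols per cache.
\end{lemma}

\begin{proof}
We first describe a code with larger caches, of the type used in
\cite{rpkp}. Regard $W_n$ as a linear functional on $\cV$, and let $S_n$ be a
uniformly random extension of it to $\cS$. Let $T$ be a uniform functional on
$\cH$. All these random choices are independent. Set
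\[
\widetilde Z_k=\bigl(T|_{\cD_k},\,S_1|_{\cC_k},\dots,S_N|_{\cC_k}\bigr),\qquad
X_{\bm d}=T+\lambda_{\bm d}^{-1}\sum_{j=1}^K\mu_j\,S_{d_j}\pi_j
\]
for nonconstant $\bm d$.

Fix $k$ and a complement $\cD'$ of $\cD_k$ in $\cH$. Because
$\cS=\cV\oplus\cC_k$ and $T$ is uniform, the tuple
$O=(\widetilde Z_k,X_{\bm d}|_{\cD'})$ is uniform for every value of the
library. On $\cD_k$, property (S1) shows that $\widetilde Z_k$ determines
every term of $X_{\bm d}$ except the one with $j=k$. Given $\widetilde Z_k$,
that term is in bijection with $S_{d_k}$, hence with $W_{d_k}$. Thus
$(\widetilde Z_k,X_{\bm d})$ is an invertible linear function of
$(O,W_{d_k})$. This proves decoding and security. It also shows that
$(\widetilde Z_k,X_{\bm d})$ is uniform on the product of the two alphabets,
so the shares are independent.

Now take any $u\in\cS^*$ that vanishes on $\cV$ and any $\beta\in\cB^*$, and
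shift the randomness by
\begin{equation}\label{eq:shift}
S_n\mapsto S_n+u+c_n\beta\rho,\qquad T\mapsto T-\beta\tau.
\end{equation}
No file changes, since $u$ and $\rho$ vanish on $\cV$. The broadcast changes
by
\[
-\beta\tau+\lambda_{\bm d}^{-1}\bigl(u\pi_\mu+\lambda_{\bm d}\beta\tau\bigr)=0.
\]
The cache $\widetilde Z_k$ changes by a vector $\Delta_k(u,\beta)$ that is
linear in $(u,\beta)$. The linear decoder returns the same file before and
after the shift, so it annihilates $(\Delta_k(u,\beta),0)$. User $k$ can
therefore decode from the coset
\[
Z_k=\widetilde Z_k+\operatorname{im}\Delta_k,
\]
and we store only this coset. It is a function of $\widetilde Z_k$, so
security and independence of the shares persist.

If $\Delta_k(u,\beta)=0$, then each $u+c_n\beta\rho$ vanishes on both $\cC_k$
and $\cV$, hence on $\cS$. Since $c_1\ne c_2$ and $\rho$ is onto, $\beta=0$
and $u=0$. The coset thus saves $(\dim\cS-f)+\dim\cB$ of the
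$f+N(\dim\cS-f)$ symbols of $\widetilde Z_k$.

For a constant demand, send the requested file. This is secure because each
cache is independent of the library.
\end{proof}

\subsection{Exterior Algebra and the Known Points}

Let $\Lambda^t$ be the $t$th exterior power of $\mathbb F_p^K$. Its basis
monomials in $\xi_1,\dots,\xi_K$ are indexed by the $t$-subsets of $[K]$. We
also write $\xi_k$ for left multiplication by $\xi_k$. Its kernel is spanned
by the monomials containing $k$. Let $\partial_k$ be the contraction that
deletes $\xi_k$, and put $\omega=\sum_k\xi_k$ and
$\partial_\mu=\sum_j\mu_j\partial_j$. Then
\[
\partial_j\xi_k+\xi_k\partial_j=\begin{cases}1,&j=k,\\0,&j\ne k,\end{cases}
\qquad\partial_j\omega+\omega\partial_j=1,\qquad\omega^2=0.
\]
Let $\cB_t=\omega\Lambda^{t-1}$. These relations give
\begin{equation}\label{eq:homotopy}
\omega\partial_jh=h\qquad\text{for all }h\in\cB_t\text{ and }j\in[K].
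\end{equation}
So $\partial_j$ maps $\cB_t$ isomorphically onto the span of the
$(t-1)$-subsets avoiding $j$, with inverse $\omega$. In particular,
$\dim\cB_t=\binom{K-1}{t-1}$.

Since $\partial_\mu\omega$ is the zero scalar in degree one, $\Lambda^1$ has
a basis $\omega,e_2,\dots,e_K$ on which $\partial_\mu$ takes the values
$0,1,0,\dots,0$. Counting monomials in this basis gives
\begin{equation}\label{eq:ranks}
\dim\partial_\mu\Lambda^{t+1}=\binom{K-1}t,\qquad
\dim\partial_\mu\cB_{s+1}=\binom{K-2}{s-1}.
\end{equation}

Take $\cH=\Lambda^{t+1}$, $\cS=\Lambda^t$, $\cB=0$, and $\pi_j=\partial_j$.
Let $\cD_k$ and $\cC_k$ be spanned by the monomials containing $k$. By
\eqref{eq:ranks}, this is a share system with $f=\binom{K-1}t$.
Lemma~\ref{lem:system} then attains the known point $P_t$ by a linear code
with independent shares.

\subsection{The New Share System}

Fix $s\in[K-1]$. Define
\begin{align*}
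\cH&=\Bigl\{(h_1,\dots,h_K)\in\cB_{s+1}^K:\ \sum_ih_i=0\Bigr\},&
\cD_k&=\{h\in\cH:\xi_kh_i=0\text{ for all }i\},\\
\cS&=\bigoplus_{i=1}^K\partial_i\Lambda^s,&
\cC_k&=\{y\in\cS:\xi_ky_i=0\text{ for all }i\ne k\}.
\end{align*}
The $i$th summand of $\cS$ is spanned by the $(s-1)$-subsets avoiding $i$.
Take $\cB=\cB_s$ and
\[
\pi_jh=(\partial_i\partial_jh_i)_{i\in[K]},\qquad\rho y=\omega\sum_iy_i.
\]
The map $\rho$ is onto by \eqref{eq:homotopy}.

\begin{lemma}[The New System]\label{lem:new}
These data form a share system with $f=(K-1)\binom{K-2}{s-1}$.
\end{lemma}

\begin{proof}
For $g\in\cB_{s+1}$ and $j\ne k$, equation \eqref{eq:homotopy} shows that
$\xi_kg=0$ exactly when $\xi_k\partial_jg=0$. Such $g$ correspond to
combinations of $s$-subsets that contain $k$ and avoid $j$. They form a space
of dimension $\binom{K-2}{s-1}$, so $\dim\cD_k=f$. The quotient $\cS/\cC_k$
has one basis vector for each $i\ne k$ and each $(s-1)$-subset avoiding $i$
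and $k$. Its dimension is also $f$.

For (S1), let $h\in\cD_k$ and $i\ne k$. Moving $\xi_k$ past the contractions
gives
\[
\xi_k\partial_i\partial_jh_i=
\begin{cases}0,&j\ne k,\\-\partial_ih_i,&j=k.\end{cases}
\]
The first case says that $\pi_jh\in\cC_k$. If $\pi_kh\in\cC_k$, the second
case and \eqref{eq:homotopy} give $h_i=0$ for all $i\ne k$, and then $h_k=0$
because the components sum to zero. Thus $\cD_k\to\cS/\cC_k$ is injective,
hence bijective.

For (S2), the vector $\pi_\mu h=(\partial_i\partial_\mu h_i)_i$ depends only
on the $K$ vectors $\partial_\mu h_i$. They lie in $\partial_\mu\cB_{s+1}$ and
sum to zero. By \eqref{eq:ranks}, $\pi_\mu$ has rank at most $f$.

For (S3), equation \eqref{eq:homotopy} gives
\[
\omega\partial_i\partial_jh_i=(1-\partial_i\omega)\partial_jh_i
=\partial_jh_i-\partial_ih_i.
\]
Sum over $i$ and use $\sum_ih_i=0$. The result is
$\rho\pi_jh=-\sum_i\partial_ih_i$, which does not involve $j$.
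\end{proof}

With $b=\binom{K-1}{s-1}$, the dimensions are
\[
f=(K-s)b=s\binom{K-1}s,\qquad\dim\cH=(K-1)\binom{K-1}s,\qquad
\dim\cS=Kb,\qquad\dim\cB=b.
\]
Lemma~\ref{lem:system} gives rate $(K-1)/s$ and caches of $f+((N-1)s-1)b$
symbols. This is the point $Q_s$. For $(N,K,s)=(3,4,2)$, a file has $6$
symbols, a cache has $15$, and a broadcast has $9$.

\begin{remark}[When the Family Improves on Memory Sharing]
Put $v=K-s$. Memory sharing between $P_{s-1}$ and $P_s$ reaches rate
$(K-1)/s$ with weight $(v-1)/K$ on $P_{s-1}$. Its memory exceeds that of $Q_s$
by
\[
\frac{2-(N-2)(v-1)}{v(v+1)}.
\]
For $N\ge3$, this is positive only at the unit-rate point $v=1$ and at
$(N,v)=(3,2)$, where it equals $1/6$.
\end{remark}

\section{The General Linear Bound}\label{sec:general}

Fix a linear code with independent shares and $f$ symbols per file. Delete
redundant symbols and append fresh keys, so that every cache has exactly $m$
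independent symbols and every broadcast for a nonconstant demand has exactly
$f+e$. This preserves all hypotheses, and we may take $m\le Mf$ and
$e\le rf$.

\subsection{States Hidden from a Cache}

For nonconstant $\bm d$, consider the coefficient matrix of
$(Z_k,X_{\bm d})$. Independence of the shares gives it rank $m+f+e$. Security
puts the columns of the unrequested files in the span of the key columns and
the requested columns. The decoder annihilates the unrequested columns and
the key columns, and is injective on the span of the requested columns.
Hence the unrequested columns lie in the span of the key columns alone, and
the key columns have rank $m+e$.

Extend scalars to an infinite field, which changes no rank. The finitely many
key matrices have kernels of codimension $m+e$, so these kernels have a
common complement $E$. Restrict the key to $E$ and set $W_1=0$. The resulting
state space $\Omega$ has dimension $m+\alpha$, where $\alpha=(N-1)f+e$.

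The restriction preserves the image of each key matrix. Each cache thus
still has rank $m$ on $E$, by Lemma~\ref{lem:ind}. Therefore
\[
\cN_k=\{\sigma\in\Omega:Z_k(\sigma)=0\}
\]
has dimension $\alpha$. A state in $\cN_k\cap\ker X_{\bm d}$ has $W_{d_k}=0$.
Conversely, each value of $(W_2,\dots,W_N)$ with $W_{d_k}=0$ extends to
exactly one such state.

For $2\le n\le N$, let $X^{j,n}$ be the broadcast when user $j$ requests
$W_n$ and all other users request $W_1$. The preceding description gives
three facts.
\begin{itemize}
\item[(R1)] For $k\ne j$, the map $X^{j,n}$ has rank $e$ on $\cN_k$.
\item[(R2)] The kernel of $X^{j,n}$ on $\cN_j$ has dimension $(N-2)f$.
\item[(R3)] The tuple $(X^{j,2},\dots,X^{j,N})$ is injective on $\cN_j$.
\end{itemize}
Define
\[
D=K\alpha-\dim\sum_k\cN_k,\qquad
\cL_j=\cN_j\cap\sum_{k\ne j}\cN_k,\qquad
\kappa_j=\dim\cL_j-(N-1)f.
\]
Since $\sum_k\cN_k\subseteq\Omega$,
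\begin{equation}\label{eq:memory}
m\ge(K-1)\alpha-D.
\end{equation}
The number $D$ is the dimension of the space of relations
$\sum_k\sigma_k=0$ with $\sigma_k\in\cN_k$. Every such relation has
$\sigma_k\in\cL_k$, so also $D=\sum_k\dim\cL_k-\dim\sum_k\cL_k$.

\subsection{Overlapping Repairs}

We include the short proof of the following bound from \cite{pk}.

\begin{lemma}[Repair Bound]\label{lem:pk}
Let $\cL_1,\dots,\cL_K$ be subspaces of $\Omega$, and put
$D=\sum_k\dim\cL_k-\dim\sum_k\cL_k$. If each $Y_j$ is a linear map on $\Omega$
that is injective on $\cL_j$, then
\[
3D\le\sum_j\Bigl(\dim\cL_j+\frac12\sum_{k\ne j}\dim Y_j\cL_k\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\cU_j=\cL_j\cap\sum_{k<j}\cL_k$ and $\cU'_j=\cU_j\cap\sum_{k<j}\cU_k$.
Then $D=\sum_j\dim\cU_j$. Let $D'=\sum_j\dim\cU'_j$. The inclusion
$\sum_j\cU_j\subseteq\sum_j\cL_j$ gives $D-D'\le\sum_j\dim\cL_j-D$.
Injectivity of $Y_j$ gives
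\[
\dim\cU_j\le\sum_{k<j}(\dim Y_j\cL_k-\dim Y_j\cU_k),\qquad
\dim\cU'_j\le\sum_{k<j}\dim Y_j\cU_k.
\]
Hence $D+D'\le\sum_j\sum_{k<j}\dim Y_j\cL_k$. Add the two inequalities for
$D\pm D'$, and average the result with the one for the reverse order.
\end{proof}

By (R1) and (R3), we could take $Y_j=(X^{j,2},\dots,X^{j,N})$, of rank at
most $(N-1)e$ on each other node. The next lemma removes the part that these
broadcasts have in common.

\begin{lemma}[Repair Saving]\label{lem:saving}
For each $j$, we have $\kappa_j\le\min\{e,(K-1)e-f\}$. Moreover, some linear
map $Y_j$ is injective on $\cL_j$ and satisfies
\[
\sum_{k\ne j}\dim Y_j\cN_k\le(N-1)(K-1)e-(N-2)\kappa_j.
\]
\end{lemma}

\begin{proof}
The bound $\kappa_j\le e$ is $\dim\cL_j\le\alpha$. Let
$\mathcal P_n=\sum_{k\ne j}X^{j,n}\cN_k$. This space contains
$X^{j,n}\cL_j$, so (R1) and (R2) give
\[
f+\kappa_j\le\dim\mathcal P_n\le(K-1)e.
\]
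This proves the other bound on $\kappa_j$.

Put $Y=(X^{j,2},\dots,X^{j,N})$ and $\mathcal R_k=\bigoplus_nX^{j,n}\cN_k$
for $k\ne j$. The spaces $\mathcal R_k$ have dimension $(N-1)e$, and they span
$\bigoplus_n\mathcal P_n\supseteq Y\cL_j$. Extend a basis of $Y\cL_j$ to a
basis of $\bigoplus_n\mathcal P_n$, using vectors that each lie in some
$\mathcal R_k$. By (R3), the number of added vectors is at least
\[
(N-1)(f+\kappa_j)-\dim\cL_j=(N-2)\kappa_j.
\]
Let $Y_j$ be $Y$ followed by the quotient by their span. It remains injective
on $\cL_j$. Since $Y\cN_k\subseteq\mathcal R_k$, each added vector lowers by
one the bound $(N-1)e$ for one value of $k$.
\end{proof}

Lemmas~\ref{lem:pk} and~\ref{lem:saving} give
\begin{equation}\label{eq:general}
3D\le K(N-1)\Bigl(f+\frac{K-1}2e\Bigr)+\frac{4-N}2\sum_j\kappa_j.
\end{equation}
For $N=3$, combining this with \eqref{eq:memory} yields
\[
6m+2(K-1)(K-3)e+\sum_j\kappa_j\ge(8K-12)f.
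\]
The two upper bounds on $\kappa_j$ now give
\begin{align}
6M+(K-2)(2K-3)\,r&\ge8K-12,\label{eq:lineA}\\
2M+(K-1)(K-2)\,r&\ge3K-4.\label{eq:lineB}
\end{align}
For $N=4$, the last term of \eqref{eq:general} vanishes, and we obtain the
single inequality
\begin{equation}\label{eq:lineC}
2M+(K-1)(K-2)\,r\ge4K-6.
\end{equation}

\section{High-Memory Converse}\label{sec:high}

\subsection{A Bound for Arbitrary Codes}

\begin{lemma}[High-Memory Bound]\label{lem:high}
For $N=3$ and $2\le k\le K$, every code satisfies
\begin{equation}\label{eq:high}
M+(k-1)^2r\ge2k-2.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_j$ be the tuple of the $2j$ broadcasts $X^{i,n}$ with $i\le j$ and
$n\in\{2,3\}$, and put $X=X^{1,2}$. Decoding and security at user 1 give
$\sH(G_1\mid X)\ge\sH(W_3\mid Z_1,X)=1$.

For $j\ge2$, user $j$ requests $W_1$ in every broadcast of $G_{j-1}$. By
\eqref{eq:passive}, $\sH(G_{j-1}\mid Z_j,X)\le(2j-3)r$. Since $(Z_j,G_j)$
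determines $V$,
\[
\sH(G_j\mid G_{j-1})\ge\sH(V\mid Z_j,G_{j-1})\ge2-(2j-3)r.
\]
Using \eqref{eq:overlap} for user $k$, we conclude that
\begin{align*}
M&\ge\sI(Z_k;X)+\sH(G_{k-1}\mid X)-\sH(G_{k-1}\mid Z_k,X)\\
&\ge2+2(k-2)-r\sum_{j=2}^k(2j-3)=2k-2-(k-1)^2r.\qedhere
\end{align*}
\end{proof}

\subsection{Completion of the Proofs}

Lemmas~\ref{lem:system} and~\ref{lem:new} attain the points $Q_s$. Taking
$k=K-1$ and $r=1/(K-2)$ in \eqref{eq:high} gives $M\ge K-2$. This proves
Theorem~\ref{thm:code}. All codes of Section~\ref{sec:code} use the same
field, so memory sharing among them preserves linearity and independent
shares.

For $(N,K)=(3,4)$, the points \eqref{eq:corners} are $P_0,P_1,Q_2,P_2,Q_3$.
The four segments between them lie on the lines given by Lemma~\ref{lem:low},
the linear part of Lemma~\ref{lem:triple}, \eqref{eq:third}, and
\eqref{eq:high} with $k=4$. Only the second bound assumes linearity. On
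$[5/3,5/2]$, arbitrary codes satisfy
\[
R\ge\max\left\{7-3M,\ \frac{16-3M}6,\ \frac{7-M}3\right\}.
\]
The breakpoints of this bound are $M=26/15$ and $M=2$, where it lies below
$3-3M/5$ by $4/25$ and $2/15$, respectively. Together with $R\ge1$, this
proves Theorem~\ref{thm:four}.

For $N=3$ and any $K$, consider
\[
P_{K-3}=\Bigl(\frac{2K}3-1,\frac K{K-2}\Bigr),\quad
Q_{K-2},\quad
P_{K-2}=\Bigl(K-1,\frac K{K-1}\Bigr),\quad
Q_{K-1}=(2K-2,1).
\]
Consecutive pairs satisfy \eqref{eq:lineA}, \eqref{eq:lineB}, and
\eqref{eq:high} with $k=K$, respectively, with equality. For $N=4$, the
points $P_{K-3}$ and $P_{K-2}$ have memories $K-2$ and $3K/2-2$, and both
satisfy \eqref{eq:lineC} with equality. This proves
Theorem~\ref{thm:general}.

\section{Conclusion}

The three-file gain of \cite{three} persists for every number of users. It
comes from a shift of the server's randomness that no broadcast for a
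nonconstant demand detects. The resulting point is optimal among all codes
for four users, and among linear codes with independent shares for every
$K$. Two questions remain open. For $K\ge5$, arbitrary codes might need up to
half a file less memory at rate $(K-1)/(K-2)$. For $K=4$, nonlinear codes
might improve the segment from $(5/3,2)$ to $(5/2,3/2)$.

\end{document}
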